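# DUALITY BETWEEN STOCHASTIC-ORDER CONSTRAINTS AND NESTED MEASURES OF RISK IN LARGE MULTISTAGE SYSTEMS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We consider $n$ independent copies of a finite multistage decision problem under central control. Their total cost must be smaller than the sum of $n$ independent benchmarks in the nested increasing convex order. We prove, without convexity assumptions, that as $n\to\infty$ this problem becomes dual to a time-consistent nested problem for a single copy. The multiplier is a random process of risk-aversion coefficients, independent of the data. The dual determines the feasibility margin per copy up to $O(n^{-1/2})$, and this rate is sharp. Under strict feasibility, it determines the optimal expected cost per copy up to $O(\sqrt{(\log n)/n})$. The measures of risk that arise are exactly the convex ones that depend only on the nested distribution and are additive over independent costs. No proper closed subclass of the multipliers suffices for all problems.

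2020 *Mathematics Subject Classification:* 90C15, 90C39, 60E15, 91B05.

*Key words:* stochastic dominance, nested distribution, time consistency, entropic measure of risk, duality.

**1. Introduction.** In a static convex problem, a stochastic dominance constraint can be traded for a term in the objective. Under a constraint qualification, its Lagrange multiplier is a utility function [9], a distortion [10], or a coherent measure of risk [11]. In sequential problems, the standard risk-averse objective is a nested composition of conditional risk mappings, which can be minimized by dynamic programming [19]. It is natural to ask whether a dynamic order constraint is dual to such an objective.

Dentcheva [8] examined this question for the extended two-stage problem with the nodewise constraints of [12]. Her relaxations contain compositions of utilities and of risk measures, but she points out that they are not equivalent to the nested models. We show that an exact duality with a nested model holds, for any number of stages, in the limit of many independent units. For this, the risk aversion of the decision maker must be allowed to be random.

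A *unit* is a decision process with $T$ stages. The set $S_t$ contains its states when $t$ stages remain, and $s^\circ\in S_T$ is the initial state. In a state $s\in S_t$, $t\ge1$, we take a decision $x\in\mathcal X(s)\ne\emptyset$ and observe the next state $s'\in S_{t-1}$, which has law $p(\cdot|s,x)$. The cost $c(s)$ is paid in the final state. States may record the history, so accumulated costs are covered. We work under one of the following assumptions.

(A1) All sets $S_t$ and $\mathcal X(s)$ are finite.

(A2) The states are histories of decisions and observations, the observations follow a fixed finite scenario tree, and $c$ is bounded. The sets $\mathcal X(s)$ are arbitrary.

The extended two-stage problem with finitely many scenarios and bounded cost is the case $T=2$ of (A2).

A *system* consists of $n$ units whose transitions are independent given the decisions. Each decision may depend on the past of all units. Let $\mathcal Z_n$ be the set of total costs of such policies, each regarded as a function on its scenario tree. Let $V$ be a benchmark cost on a finite tree of depth $T$, and let $V^{\oplus n}$ be the sum of $n$ independent copies of it. We study the problem

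$$\varphi_n=\inf\Big\{\tfrac1n\mathbb E[Z]:\ Z\in\mathcal Z_n,\ Z\preceq V^{\oplus n}\Big\}\tag{1}$$

and its feasibility margin

$$\gamma_n=\inf\big\{g\in\mathbb R:\ Z-ng\preceq V^{\oplus n}\text{ for some }Z\in\mathcal Z_n\big\}.$$

Here $\preceq$ is the nested increasing convex order of Section 2. It holds exactly when every convex measure of risk that depends only on the nested distribution prefers the left-hand side. It is weaker than nodewise comparison of the kind used in [8], and stronger than the increasing convex order of total costs.

The nested model is built from the entropic measures of risk

$$K_a[Y]=\tfrac1a\log\mathbb E[e^{aY}]\quad(0<a<\infty),\qquad K_0[Y]=\mathbb E[Y],\qquad K_\infty[Y]=\operatorname{ess\,sup}Y.$$

Let $\mathcal M_0$ be a single point, and let $\mathcal M_t$ be the set of probability measures on $[0,\infty]\times\mathcal M_{t-1}$. In the weak topology these sets are compact, metrizable and convex. An element $m=m_0\in\mathcal M_T$ generates a *risk-aversion process*, independent of the data: at stage $j$, the pair $(a_j,m_j)$ is drawn from $m_{j-1}$. Thus $a_j$ is the current coefficient and $m_j$ describes what is known about the later ones. We put $v(s,m)=c(s)$ on $S_0$ and

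$$v(s,m)=\inf_{x\in\mathcal X(s)}\int K_a\big[v(s',m')\big]\,m(da,dm'),\qquad s\in S_t,\ m\in\mathcal M_t,\tag{2}$$

where $K_a$ acts on $s'\sim p(\cdot|s,x)$. These are the dynamic programming equations of a nested convex risk model in which the decision maker observes both the data and the risk-aversion process.

We write $v(m)=v(s^\circ,m)$. The same recursion without decisions defines the risk $\rho_m(V)$ of the benchmark. Let $\theta(m)$ be the probability that $a_1=\dots=a_T=0$. The dual values are

$$\gamma=\sup_{m\in\mathcal M_T}\big(v(m)-\rho_m(V)\big),\qquad \varphi=\mathbb E[V]+\sup_{\theta(m)>0}\frac{v(m)-\rho_m(V)}{\theta(m)}.\tag{3}$$

Our main goal is to prove that $\gamma_n\to\gamma$, and that $\varphi_n\to\varphi$ under the strict feasibility condition $\gamma<0$. Problem (1) couples all units and has exponentially many scenarios in $n$, while (2)–(3) involve one unit. In the proof, $1/a_j$ is the price of a large deviation at stage $j$. The central decision maker sees such a deviation and reacts to it. This is why the policy in (2) observes the coefficients.

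Section 2 introduces the order and discusses earlier work. Section 3 contains two lemmas about a single stage. The duality is proved in Section 4. In Section 5 we characterize the measures $\rho_m$ axiomatically, and in Section 6 we show that the class of multipliers cannot be reduced.

**2. The nested order and nested measures of risk.** Nested distributions were introduced in stochastic programming by Pflug [17]. Time consistency combined with ordinary law invariance leaves essentially only the entropic measures of risk [15]. Beiglböck, Pesenti and Sylvestre [7] weakened law invariance to dependence on the nested distribution. They showed that the relevant time-consistent measures with the Fatou property are then the compositions of static law-invariant ones. The order used here is the monotone counterpart of the MC-order of Beiglböck, Pammer and Schrott [6].

The closest results concern sums of independent random variables, with neither filtrations nor decisions. Their stochastic comparison is governed by the functionals $K_a$, as shown by Aubrun and Nechita [4] and, on ordered groups, by Fritz [13]. Mu, Pomatto, Strack and Tamuz [16] proved that monotone additive statistics are mixtures of entropic functionals, and Whitmeyer [23] treated random vectors. We take from this work the idea of comparing sums through their large deviations and of deducing a representation from the comparison. That many units convexify a problem is classical [3].

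Dominance constraints for Markov decision processes are dualized by utility functions in [14]. Random risk parameters also occur in the decompositions of static measures of risk in [18, 21], where they depend on the data and on the policy. Here they are exogenous, and one process serves for all $n$.

A *cost of horizon $t$* is a real function $Z$ on the leaves of a finite scenario tree of depth $t$ with positive probabilities. For a first-stage node $i$, its restriction $Z_i$ to the subtree of $i$ is a cost of horizon $t-1$. The *nested distribution* of $Z$ is the number $Z$ if $t=0$, and otherwise the law of the nested distribution of $Z_i$. The independent sum $Z\oplus V$ is defined on the product tree, where both factors advance at every stage.

A coupling of two trees is *bicausal* if it consists of a coupling of the first-stage nodes $(i,j)$, followed by bicausal couplings of the subtrees of $i$ and $j$. Equivalently, for every stage, conditional expectation in either direction maps functions known at that stage to functions known at that stage; see [5]. Hence these couplings form a polytope and are closed under composition.

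**Definition 2.1.** *For costs $Z,V$ of the same horizon, let*

$$d(Z,V)=\min_{\pi}\max_\omega\big(Z(\omega)-\mathbb E_\pi[V|\omega]\big),$$

*where $\pi$ ranges over bicausal couplings and $\omega$ over the leaves of the tree of $Z$. We write $Z\preceq V$ if $d(Z,V)\le0$.*

Thus $Z-g\preceq V$ if and only if $d(Z,V)\le g$, and the relation can be checked by a linear program. For horizon one it is the increasing convex order [22]. By composing optimal couplings we obtain

$$d(Z,V)\le d(Z,W)+d(W,V).\tag{4}$$

By continuing any coupling of the first-stage nodes with optimal couplings of the subtrees we obtain

$$d(Z,V)\le\max_i\mathbb E\big[d(Z_i,V_j)\,\big|\,i\big].\tag{5}$$

In particular, the order is time-consistent: on a common tree, $Z_i\preceq V_i$ for all $i$ implies $Z\preceq V$.

An *invariant convex measure of risk* is a real functional $R$ on costs of a given horizon that depends only on the nested distribution, is convex and nondecreasing on every tree, and satisfies $R(0)=0$ and $R(Z+g)=R(Z)+g$ for $g\in\mathbb R$. The next statement is background. Closely related arguments appear in [6, 20].

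**Proposition 2.2.** *The relation $Z\preceq V$ holds if and only if $R(Z)\le R(V)$ for all invariant convex measures of risk $R$.*

Proof. Let $\pi$ witness $Z\preceq V$. Given $\omega=(i_1,\dots,i_T)$, the path in the tree of $V$ is generated by the kernels $\pi(j_t|i_t,j_{t-1})$. Represent each kernel by a partition of $[0,1)$ into intervals. Enlarge the tree of $Z$ by independent uniform variables $U_t$, revealed at stage $t$.

For $y\in\{0,1/L,\dots,(L-1)/L\}^T$, select the nodes $j_t$ by means of the points $U_t+y_t \bmod 1$, and let $V^y$ be the resulting value of $V$. Only finitely many cells of each $U_t$ matter, so the enlarged tree can be taken finite. The nested distribution of $Z$ is unchanged. Each $V^y$ has the nested distribution of $V$, because its next node has the correct law given the whole past.

For fixed $U_t$, the fraction of the $L$ points lying in an interval differs from its length by at most $1/L$. The average of the $V^y$ therefore approaches $\mathbb E_\pi[V|\omega]\ge Z$ uniformly as $L\to\infty$. Convexity and monotonicity give $R(Z)\le R(V)$.

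Conversely, let $Y$ be a probability density on the tree of $Z$ and put $R_Y(W)=\max_\pi\mathbb E_\pi[YW]$, the maximum being over bicausal couplings. This is a convex measure of risk. It is invariant because the maximum can be computed stage by stage. Hence $\mathbb E[YZ]\le R_Y(Z)\le R_Y(V)$ for all $Y$. The minimax theorem yields one $\pi$ with $Z\le\mathbb E_\pi[V|\omega]$. $\square$

For $m\in\mathcal M_t$, the quantities from the introduction satisfy

$$\rho_m(Z)=\int K_a\big[\rho_{m'}(Z_i)\big]\,m(da,dm'),\qquad\theta(m)=\int\mathbf 1_{\{a=0\}}\,\theta(m')\,m(da,dm'),\tag{6}$$

with $\rho_m(Z)=Z$ and $\theta(m)=1$ for $t=0$. For $\mathbf s\in S_t^n$ we put $v(\mathbf s,m)=\sum_iv(s_i,m)$. Since $K_a$ is additive over independent variables, this function solves (2) for the whole system.

**Lemma 2.3.** *Assume* (A1) *or* (A2).

(i) *Each $\rho_m$ is an invariant convex measure of risk, and $\rho_m(Z\oplus V)=\rho_m(Z)+\rho_m(V)$.*

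(ii) *As functions of $m$, $\rho_m(Z)$ is continuous and affine, $\theta$ is upper semicontinuous, and $v(s,\cdot)$ is concave and upper semicontinuous. Under* (A1), *$v(s,\cdot)$ is continuous.*

(iii) *Every $Z\in\mathcal Z_n$ satisfies $\rho_m(Z)\ge n\,v(m)$.*

(iv) *If $Z\preceq V$, then $\rho_m(Z)+\theta(m)\big(\mathbb E[V]-\mathbb E[Z]\big)\le\rho_m(V)$.*

Proof. On a finite probability space, $K_a[Y]$ is jointly continuous in $(a,Y)$. It is a law-invariant convex measure of risk, additive over independent variables. Statements (i) and (ii) follow by induction.

For (iii), we show by induction that every policy started at $\mathbf s$ has $\rho_m(Z)\ge v(\mathbf s,m)$. Indeed,

$$\rho_m(Z)\ge\int K_a\Big[\sum_iv(s_i',m')\Big]dm=\sum_i\int K_a[v(s_i',m')]\,dm\ge v(\mathbf s,m).$$

For (iv), induction in (6) gives $\rho_m(Z+H)\ge\rho_m(Z)+\theta(m)\mathbb E[H]$ for $H\ge0$. Here we use linearity of $K_0$ and monotonicity of the other $K_a$. Take $H=\mathbb E_\pi[V|\omega]-Z$, where $\pi$ witnesses $Z\preceq V$. Then $Z+H\preceq V$, and Proposition 2.2 applies. $\square$

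**3. Properties of a single stage.** In this section we assume (A1) and that $c$ takes values in $[0,1]$. Let $k$ be the number of triples $(s,x,s')$ with $p(s'|s,x)>0$, and let $D$ denote relative entropy. We use the Gibbs inequality and Pinsker's inequality:

$$\mathbb E_Q[f]\le K_a[f]+D(Q\|P)/a,\qquad\|Q-P\|_1\le\sqrt{2D(Q\|P)},$$

where $K_a$ is computed under $P$. We also use a theorem of Agrawal [1]. If $\hat P$ is the empirical law of $l$ independent draws from a law $P$ on $j$ points, then

$$\mathbb E\big[e^{\lambda lD(\hat P\|P)}\big]\le(1-\lambda)^{-(j-1)},\qquad0\le\lambda<1.$$

The first lemma finds decisions that are good for all values of the multiplier at once.

**Lemma 3.1.** *Let $\mathbf s\in S_t^n$, $t\ge1$, and let $h$ be a bounded Borel function on $[0,\infty]\times\mathcal M_{t-1}$ with $v(\mathbf s,m)\le\int h\,dm$ for all $m\in\mathcal M_t$. Then there are decisions for the $n$ units and a function $I=I(\mathbf s')\ge0$ of their next states such that*

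$$\mathbb E[e^{\lambda I}]\le(1-\lambda)^{-k},\qquad0\le\lambda<1,\tag{7}$$

*and, for every possible $\mathbf s'$ and all $(a,m')$,*

$$v(\mathbf s',m')\le h(a,m')+k+\min\big\{I/a,\ \sqrt{nI/2}\,\big\}.\tag{8}$$

*Here $I/0=\infty$ and $I/\infty=0$.*

Proof. Let $n_s$ be the number of units in state $s$. Consider the polytope of vectors $\alpha\ge0$ with $\sum_x\alpha_{sx}=n_s$, and the affine functions

$$F_{a,m'}(\alpha)=\sum_{s,x}\alpha_{sx}K_a\big[v(s',m')\,\big|\,s,x\big]-h(a,m').$$

By (2), a finite convex combination of these functions with weights $m$ has minimum $v(\mathbf s,m)-\int h\,dm\le0$. The minimax theorem and compactness give one $\alpha$ with $F_{a,m'}(\alpha)\le0$ for all $(a,m')$.

Round $\alpha$ to nonnegative integers $n_{sx}$ with the same sums and $|n_{sx}-\alpha_{sx}|<1$. This increases each $F_{a,m'}$ by at most $k$. Assign the decision $x$ to $n_{sx}$ of the units in state $s$. Let $\hat P_{sx}$ be the empirical law of their next states, and put

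$$I=\sum_{s,x}n_{sx}\,D\big(\hat P_{sx}\,\|\,p(\cdot|s,x)\big).$$

The groups are independent, so Agrawal's theorem gives (7).

We have $v(\mathbf s',m')=\sum n_{sx}\mathbb E_{\hat P_{sx}}[v(\cdot,m')]$. The Gibbs inequality in each group gives (8) with $I/a$. Pinsker's inequality, the relation $K_0\le K_a$, and the Cauchy–Schwarz inequality give (8) with $\sqrt{nI/2}$. $\square$

The second lemma matches every deviation of the system with a prescribed deviation of the benchmark whose entropy is no larger. For a finite set $B$ and $\mathbf b\in B^n$, let $N(\mathbf b)\in\mathbb Z^B$ count the occurrences of each element.

**Lemma 3.2.** *Let $q=q_1\otimes\dots\otimes q_n$ be a law on $B^n$, where all nonzero values of the $q_i$ are at least $q_*>0$. Let $\omega$ be a random element with finitely many values, and let $I(\omega)\ge0$ satisfy* (7). *For each $\omega$, let $Q(\omega)$ be a product law with $D(Q(\omega)\|q)\le I(\omega)$. Then $\omega$ can be coupled with $\mathbf b\sim q$ so that*

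$$\mathbb E\big[\|N(\mathbf b)-\mathbb E_{Q(\omega)}[N]\|_1\,\big|\,\omega\big]\le C_*\sqrt n\qquad\text{for every }\omega,$$

*where $C_*$ depends only on $k$, $|B|$ and $q_*$.*

Proof. Put $\kappa=2+\log(1/q_*)$ and $\beta=1+\sqrt{2\kappa}$. Taking $\lambda=1-1/j$ in (7) gives $P(I\ge j)\le j^ke^{1-j}$ for $j\ge1$. We can therefore fix an integer $r_0\ge\beta^2$, depending only on $k$ and $q_*$, such that

$$\mathbb E\big[e^{I-\sqrt I}\mathbf 1_{\{I\ge r_0\}}\big]\le e^2\sum_{j\ge r_0}j^ke^{-\sqrt j}\le\tfrac12.\tag{9}$$

In particular, $P(I\ge r_0)\le\frac12$. We now construct the conditional law $\nu_\omega$ of $\mathbf b$.

Suppose that $I=I(\omega)\ge r_0$. Put $\tau=\beta/\sqrt I\le1$, and let $Q'$ be the product of the laws $Q_i'=(1-\tau)Q_i(\omega)+\tau q_i$. By convexity, $D(Q'\|q)\le I-\beta\sqrt I$. For $0\le y\le1/q_*$ we have

$$y\log^2y\le\kappa\,(y\log y-y+1),$$

since the right side minus the left vanishes at $1$ and has derivative $(\log y)\big(\log(1/q_*)-\log y\big)$. Apply this to $y=dQ_i'/dq_i$. Under $Q'$, the sum of independent terms $\Lambda=\log(dQ'/dq)$ then has variance at most $\kappa I$, and its mean is $D(Q'\|q)$.

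By Chebyshev's inequality, the event $G=\{\Lambda\le I-\sqrt I\}$ has $Q'(G)\ge\frac12$. The law $\nu_\omega=Q'(\cdot|G)$ thus satisfies

$$\nu_\omega\le2Q',\qquad\nu_\omega\le2e^{I-\sqrt I}q.$$

By (9), the measure $q-\sum_{I(\omega)\ge r_0}P(\omega)\nu_\omega$ is nonnegative. Its mass is $P(I<r_0)\ge\frac12$. For every $\omega$ with $I(\omega)<r_0$, let $\nu_\omega$ be its normalization, and put $\tau=1$, $Q'=q$. Again $\nu_\omega\le2Q'$. The laws $\nu_\omega$ average to $q$, so they define a coupling.

In both cases,

$$\mathbb E_{\nu_\omega}\|N-\mathbb E_{Q'}[N]\|_1\le2\sum_{b\in B}\sqrt{\operatorname{Var}_{Q'}N_b}\le2\sqrt{|B|n}.$$

Pinsker's inequality gives $\|\mathbb E_{Q'}[N]-\mathbb E_{Q(\omega)}[N]\|_1\le\tau\sqrt{2nI}\le\sqrt{2r_0n}$. Hence we may take $C_*=2\sqrt{|B|}+\sqrt{2r_0}$. $\square$

**4. Relations between order-constraint problems and nested risk problems.** Let $B_t$ be the set of nodes of the benchmark tree at which $t$ stages remain, and let $V_b$ be the benchmark on the subtree of $b$. For $\mathbf b\in B_t^n$ put $V_{\mathbf b}=V_{b_1}\oplus\dots\oplus V_{b_n}$. If $V$ takes values in $[0,1]$, then

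$$d(V_{\mathbf b},V_{\mathbf b'})\le\|N(\mathbf b)-N(\mathbf b')\|_1.\tag{10}$$

To see this, match as many equal components as possible, couple them identically, and couple the rest independently.

The following proposition constructs the policies. Its parameter $\sigma$ measures how far the expected cost is to fall below that of the benchmark.

**Proposition 4.1.** *Assume* (A1), *and let $c$ and $V$ take values in $[0,1]$. There are constants $C_0,\dots,C_T$, depending only on $k$ and the benchmark tree, with the following property. Let $\mathbf s\in S_t^n$, $\mathbf b\in B_t^n$, $g\in\mathbb R$, $\sigma\ge0$ and $r\ge1$. Suppose that*

$$v(\mathbf s,m)+\sigma\theta(m)\le\rho_m(V_{\mathbf b})+g\qquad\text{for all }m\in\mathcal M_t.\tag{11}$$

*Then some policy started at $\mathbf s$ has a total cost $Z$ with*

$$d(Z,V_{\mathbf b})\le g+C_t\sqrt{nr},\tag{12}$$

$$\mathbb E[Z]\le\mathbb E[V_{\mathbf b}]+g-\sigma+C_t\big(\sqrt{nr}+\sigma e^{-r/2}\big).\tag{13}$$

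Proof. For $t=0$ the claim holds with $C_0=0$. Suppose that it holds for $t-1$. Let $q$ be the product law of the successor $\mathbf b'$ of $\mathbf b$, and put

$$W_{m'}(\mathbf b')=\rho_{m'}(V_{\mathbf b'})=\sum_{b\in B_{t-1}}N_b(\mathbf b')\,\rho_{m'}(V_b).$$

This is a linear function of $N(\mathbf b')$ with coefficients in $[0,1]$.

*The first decisions.* By (6) and (11), Lemma 3.1 applies to

$$h(a,m')=K_a[W_{m'}]+g-\sigma\mathbf 1_{\{a=0\}}\theta(m').$$

With the decisions it provides, every outcome $\mathbf s'$ satisfies, for all $m'$,

$$v(\mathbf s',m')\le g+k+\inf_{0<a\le\infty}\big(K_a[W_{m'}]+I/a\big),\tag{14}$$

$$v(\mathbf s',m')+\sigma\theta(m')\le g+k+\mathbb E_q[W_{m'}]+\sqrt{nI/2}.\tag{15}$$

*The deviation of the benchmark.* Fix $\mathbf s'$, and let $\mathcal Q$ be the set of product laws with $D(Q\|q)\le I(\mathbf s')$. Parametrized by the marginals, it is convex and compact.

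The infimum in (14) is at most $\max_{Q\in\mathcal Q}\mathbb E_Q[W_{m'}]$; compare [2]. Indeed, the law $Q_a$ proportional to $e^{aW_{m'}}q$ is a product law, and

$$K_a[W_{m'}]+D(Q_a\|q)/a=\mathbb E_{Q_a}[W_{m'}].$$

If $I=0$, let $a\downarrow0$. Otherwise, either $D(Q_a\|q)=I$ for some $a$, or $Q_a\in\mathcal Q$ for all $a$ and we let $a\to\infty$.

By Lemma 2.3(ii), the function $\mathbb E_Q[W_{m'}]-v(\mathbf s',m')$ is continuous, affine in the marginals of $Q$, and convex in $m'$. The minimax theorem turns (14) into the existence of a single $Q=Q(\mathbf s')\in\mathcal Q$ with

$$v(\mathbf s',m')\le g+k+\mathbb E_Q[W_{m'}]\qquad\text{for all }m'.$$

Pinsker's inequality gives $|\mathbb E_Q[W_{m'}]-\mathbb E_q[W_{m'}]|\le\sqrt{nI/2}$. Put $\sigma'=\sigma\mathbf 1_{\{I\le r\}}$. Using (15) when $I\le r$, we obtain in all cases

$$v(\mathbf s',m')+\sigma'\theta(m')\le g+k+\sqrt{2nr}+\mathbb E_Q[W_{m'}]\qquad\text{for all }m'.\tag{16}$$

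*The continuation.* Couple $\mathbf s'$ with $\mathbf b'$ by Lemma 3.2. For each $\mathbf s'$, the bound in that lemma allows us to choose $\mathbf b^*=\mathbf b^*(\mathbf s')$ with $\|N(\mathbf b^*)-\mathbb E_Q[N]\|_1\le C_*\sqrt n$. Then

$$\mathbb E\big[\|N(\mathbf b^*)-N(\mathbf b')\|_1\,\big|\,\mathbf s'\big]\le2C_*\sqrt n.\tag{17}$$

By (16), condition (11) holds for $\mathbf s'$, $\mathbf b^*$, $\sigma'$ and

$$g'=g+k+\sqrt{2nr}+C_*\sqrt n.$$

We continue from $\mathbf s'$ with the policy given by the induction hypothesis. It depends on $\mathbf s'$ and not on $\mathbf b'$, so the combined policy is admissible.

Relations (4), (5), (10) and (17) give

$$d(Z,V_{\mathbf b})\le\max_{\mathbf s'}\mathbb E\big[d(Z_{\mathbf s'},V_{\mathbf b^*})+d(V_{\mathbf b^*},V_{\mathbf b'})\,\big|\,\mathbf s'\big]\le g'+C_{t-1}\sqrt{nr}+2C_*\sqrt n.$$

Averaging (13) for the continuations and using (17), we also get

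$$\mathbb E[Z]\le\mathbb E[V_{\mathbf b}]+2C_*\sqrt n+g'-\sigma P(I\le r)+C_{t-1}\big(\sqrt{nr}+\sigma e^{-r/2}\big).$$

By (7), $P(I>r)\le2^ke^{-r/2}$. Thus (12) and (13) hold with $C_t=C_{t-1}+k+\sqrt2+3C_*+2^k$. $\square$

We can now prove the main result.

**Theorem 4.2.** *Assume* (A1), *and let $V$ be a cost of horizon $T$. There is a constant $C$, depending on the unit and on $V$ but not on $n$, such that the following statements hold.*

(i) *For all $n$,*

$$\gamma\le\gamma_n\le\gamma+Cn^{-1/2}.$$

*In particular, problem* (1) *is feasible for all large $n$ if $\gamma<0$, and for no $n$ if $\gamma>0$.*

(ii) *For all $n$, $\varphi_n\ge\varphi$. If $\gamma<0$, the supremum defining $\varphi$ is attained at some $\hat m\in\mathcal M_T$, and for all large $n$,*

$$\varphi_n\le\varphi+C\sqrt{(\log n)/n}.$$

(iii) *If $\gamma<0$, every optimal solution $\hat Z_n$ of* (1) *is asymptotically optimal in the nested problem for the system with risk-aversion process $\hat m$:*

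$$0\le\tfrac1n\rho_{\hat m}(\hat Z_n)-v(\hat m)\le\varphi_n-\varphi.$$

Proof. An increasing affine change of all costs only rescales the coefficients $a$ and preserves $\theta$. We may therefore assume that $c$ and $V$ take values in $[0,1]$.

If $Z\in\mathcal Z_n$ and $Z-ng\preceq V^{\oplus n}$, then Lemma 2.3 and Proposition 2.2 give $n\,v(m)\le\rho_m(Z)\le n\rho_m(V)+ng$. Hence $\gamma\le\gamma_n$. Proposition 4.1 with $g=n\gamma$, $\sigma=0$ and $r=1$ gives the upper bound in (i).

If $Z$ is feasible in (1), Lemma 2.3 yields

$$v(m)\le\tfrac1n\rho_m(Z)\le\rho_m(V)-\theta(m)\big(\mathbb E[V]-\tfrac1n\mathbb E[Z]\big).\tag{18}$$

This proves $\varphi_n\ge\varphi$.

Now let $\gamma<0$. The continuous function $\Delta(m)=\rho_m(V)-v(m)$ takes values in $[|\gamma|,1]$. The upper semicontinuous function $\theta/\Delta$ attains its maximum at some $\hat m$. This maximum is at least $1$, because the process with all coefficients zero has $\theta=1$. Put $\hat\sigma=\Delta(\hat m)/\theta(\hat m)\le1$. Then $\varphi=\mathbb E[V]-\hat\sigma$ and $\hat\sigma\theta\le\Delta$. Consequently, for $0\le\varepsilon\le1$,

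$$v(m)+(1-\varepsilon)\hat\sigma\,\theta(m)\le\rho_m(V)-\varepsilon|\gamma|\qquad\text{for all }m.$$

For large $n$, apply Proposition 4.1 with

$$r=\log n,\qquad\varepsilon=\frac{C_T}{|\gamma|}\sqrt{\frac{\log n}{n}},\qquad g=-n\varepsilon|\gamma|,\qquad\sigma=n(1-\varepsilon)\hat\sigma.$$

The policy is feasible by (12). By (13), its expected cost per unit is at most $\varphi+\varepsilon+C_Tn^{-1/2}$. This proves (ii).

For (iii), use (18) with $m=\hat m$ and substitute $\rho_{\hat m}(V)=v(\hat m)+\theta(\hat m)(\mathbb E[V]-\varphi)$. $\square$

By (i), $\gamma<0$ holds exactly when, for at least one $n$, some policy meets the constraint with a positive margin. It is thus a Slater condition.

The dual has the familiar Lagrangian form. If $0<\theta=\theta(m)<1$, then $\varrho=(\rho_m-\theta\,\mathbb E)/(1-\theta)$ is an invariant convex measure of risk, and

$$\mathbb E[V]+\frac{\rho_m(Z)-\rho_m(V)}{\theta}=\mathbb E[Z]+\frac{1-\theta}{\theta}\big(\varrho(Z)-\varrho(V)\big).$$

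Mean–risk objectives of this shape appear in [8, 11]. Here the whole expression, including the expectation, is evaluated by a single nested recursion.

**Corollary 4.3.** *Assume* (A2). *Then $\gamma_n\to\gamma$. If $\gamma<0$, then also $\varphi_n\to\varphi$.*

Proof. The proofs of $\gamma_n\ge\gamma$ and $\varphi_n\ge\varphi$ did not use (A1). For the upper bounds, round $c$ up to a multiple of $\varepsilon>0$.

Define the type of a final state as its leaf together with its rounded cost. Define the type of an earlier state as its node together with the set of lists of successor types that its decisions produce. By induction there are finitely many types. With the lists as decisions, they form a unit satisfying (A1). It has the same sets $\mathcal Z_n$ and the same value $v^\varepsilon$ as the rounded unit, and $v\le v^\varepsilon\le v+\varepsilon$.

Theorem 4.2 gives $\limsup\gamma_n\le\gamma+\varepsilon$. If $\gamma<0$ and $\varepsilon<|\gamma|$, then

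$$\rho_m(V)-v^\varepsilon(m)\ge(1-\varepsilon/|\gamma|)\big(\rho_m(V)-v(m)\big).$$

Therefore $\limsup\varphi_n\le\mathbb E[V]-(1-\varepsilon/|\gamma|)(\mathbb E[V]-\varphi)$. Let $\varepsilon\downarrow0$. $\square$

**Example 4.4.** The rate in Theorem 4.2(i) is sharp already for $T=2$ without decisions. A fair sign $\eta$ is observed at the first stage. Independent fair coins $\zeta,\zeta'\in\{0,1\}$ are observed at the second. Let

$$Z=(\zeta+\zeta')\mathbf 1_{\{\eta=1\}},\qquad V=\eta+\zeta.$$

With $u=\rho_{m'}(\zeta)\in[\frac12,1]$, we have

$$\rho_m(Z)=\int\big(u+K_a[u\eta]\big)\,dm\le\int\big(u+K_a[\eta]\big)\,dm=\rho_m(V).$$

Equality holds when $a=0$, so $\gamma=0$. Now consider the invariant convex measure of risk

$$R(W)=\mathbb E\big[\max\{K_0[W_i],\ K_\infty[W_i]-n/2\}\big].$$

If $\Sigma$ is the sum of the $n$ signs, then Proposition 2.2 gives

$$n\gamma_n\ge R(Z^{\oplus n})-R(V^{\oplus n})=\mathbb E\big[\max\{\Sigma/2,\Sigma\}\big]=\tfrac14\mathbb E|\Sigma|.$$

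The right-hand side is of order $\sqrt n$.

**5. Relations to additive measures of risk.** Without decisions, Theorem 4.2 compares large sums. If $\rho_m(Z)<\rho_m(V)$ for all $m$, then $Z^{\oplus n}\preceq V^{\oplus n}$ for all large $n$. Conversely, this relation for a single $n$ implies the weak inequalities. The comparison leads to an axiomatic description of the multipliers. For $T=1$ it reduces to the risk-averse case of the representation in [16].

**Theorem 5.1.** *An invariant convex measure of risk $R$ of horizon $T$ satisfies $R(Z\oplus V)=R(Z)+R(V)$ for all costs $Z,V$ if and only if $R=\rho_m$ for some $m\in\mathcal M_T$.*

*If such an $R$ is defined, invariant and a convex measure of risk on all of $L^\infty([0,1]^T)$, with Lebesgue measure and the coordinate filtration, then the representation holds on that whole space.*

Proof. Sufficiency is Lemma 2.3(i). For necessity, fix costs $Z^1,\dots,Z^l$. The set

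$$\big\{(\rho_m(Z^j))_{j\le l}:\ m\in\mathcal M_T\big\}$$

is convex and compact. Suppose that it does not contain $(R(Z^j))_{j\le l}$. Strict separation survives small perturbations, so an integer vector $y$ exists with

$$\sum_jy_jR(Z^j)>\max_m\sum_jy_j\rho_m(Z^j).$$

Let $Z$ be the independent sum of $(y_j)_+$ copies of each $Z^j$, and let $V$ be that of $(-y_j)_+$ copies. An empty sum is zero. For the unit with cost $Z$ and no decisions, the last inequality reads $R(Z)-R(V)>\gamma$. On the other hand, Proposition 2.2 and additivity give $R(Z)-R(V)\le\gamma_n$ for all $n$. This contradicts Theorem 4.2(i).

The closed sets $\{m:\rho_m(Z)=R(Z)\}$ thus have the finite intersection property. By compactness they have a common point.

On the cube, $\rho_m$ is defined by (6) with the sections $Z(\omega_1,\cdot)$ in place of $Z_i$. By induction, the integrands are jointly measurable and $\rho_m$ is an invariant convex measure of risk. Let $Z^{(j)}$ be the conditional expectation of a bounded $Z$ on the dyadic grid of mesh $2^{-j}$.

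Schachermayer and Sylvestre [20, Proposition 4.1 and Corollary 3.3] show that such conditioning does not increase an invariant convex measure of risk. They also show that every such measure is lower semicontinuous under bounded almost sure convergence. Hence $R(Z^{(j)})\to R(Z)$ and $\rho_m(Z^{(j)})\to\rho_m(Z)$. Each $Z^{(j)}$ has the nested distribution of a cost on a finite tree, so the limits agree. $\square$

On the set $\{a=0\}$, formula (6) depends only on the barycenter of $m'$, so $m$ need not be unique. It is unique when zero coefficients do not occur. Put $\mathcal M_0^+=\mathcal M_0$, and let $\mathcal M_t^+$ consist of the measures carried by $(0,\infty]\times\mathcal M_{t-1}^+$. By induction, $\mathcal M_t^+$ is a dense Borel subset of $\mathcal M_t$.

**Theorem 5.2.** *If $m\in\mathcal M_t^+$, $\tilde m\in\mathcal M_t$, and $\rho_m=\rho_{\tilde m}$ on all costs of horizon $t$, then $m=\tilde m$.*

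Proof. We use induction, the case $t=0$ being trivial. Let $\mathcal R$ be the compact metrizable space obtained from $\mathcal M_{t-1}$ by identifying points with the same functional $\rho_{m'}$. The functions

$$\ell(m')=\rho_{m'}(Z)-\rho_{m'}(Z')$$

form an additive group of continuous functions on $\mathcal R$. This group contains the constants and separates points. Let $\mu$ be the image of $m-\tilde m$ on $[0,\infty]\times\mathcal R$.

Consider the cost whose first stage leads to $Z$ with probability $p$ and to $Z'$ otherwise. Subtracting the risk of the cost that leads to $Z'$ surely, we obtain

$$\int\tfrac1a\log\big(1-p+pe^{a\ell}\big)\,d\mu=0,\qquad0<p<1.\tag{19}$$

The integrand equals $p\ell$ at $a=0$ and $\ell_+$ at $a=\infty$.

Letting $p\downarrow0$ gives $\int_{\{a=\infty\}}\ell_+\,d\mu=0$. Since any constant may be added to $\ell$, the image under $\ell$ of the restriction of $\mu$ to $\{a=\infty\}$ vanishes. In particular, this restriction annihilates all functions $e^\ell$. By the Stone–Weierstrass theorem it is zero.

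Now let $\max\ell<0$. Divide (19) by $p$ and let $p\downarrow0$. For $p\le\frac12$ the quotient is bounded by $2|\ell|$, so

$$\int_{\{a<\infty\}}\frac{e^{a\ell}-1}{a}\,d\mu=0.$$

Replace $\ell$ by $\ell-y$ and differentiate at $y=0$. This gives $\int_{\{a<\infty\}}e^{a\ell}\,d\mu=0$.

Regard the functions $e^{a\ell}$ on $[0,\infty)\times\mathcal R$ with $\{0\}\times\mathcal R$ collapsed to a point. They are positive, vanish at infinity, separate points, and are closed under multiplication. By the Stone–Weierstrass theorem, $\mu$ vanishes on $(0,\infty)\times\mathcal R$.

The images of $m$ and $\tilde m$ therefore agree on $(0,\infty]\times\mathcal R$. By the induction hypothesis, every compact set $F\subset(0,\infty]\times\mathcal M_{t-1}^+$ is the full preimage of its image. Hence $m(F)=\tilde m(F)$. Since $m$ is carried by $(0,\infty]\times\mathcal M_{t-1}^+$, inner regularity gives $m=\tilde m$. $\square$

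**6. Minimality of the class of multipliers.** One might hope that deterministic coefficients, or some other small family, would be enough in (3). The next theorem shows that no proper closed subset of $\mathcal M_T$ can replace it in Theorem 4.2(i).

**Theorem 6.1.** *For every nonempty open set $\mathcal U\subset\mathcal M_T$, there are a unit satisfying* (A1) *and a benchmark $V$ such that $v(m)<\rho_m(V)$ for all $m\notin\mathcal U$, although problem* (1) *is infeasible for every $n$.*

Proof. Choose $m^\circ\in\mathcal U\cap\mathcal M_T^+$. By Theorem 5.2 and translation, each $m\notin\mathcal U$ admits a cost $Z$ with $\rho_{m^\circ}(Z)=0\ne\rho_m(Z)$. Compactness yields costs $Z^1,\dots,Z^l$ and $\delta>0$ such that

$$\rho_{m^\circ}(Z^j)=0\ \text{ for all }j,\qquad\max_j|\rho_m(Z^j)|>\delta\ \text{ for }m\notin\mathcal U.$$

Put $V=(Z^1\oplus\dots\oplus Z^l)-\delta$. Let the unit have $2l$ first-stage decisions and no later choices. Each decision produces the independent sum of $Z^1,\dots,Z^l$ with one term either omitted or taken twice. By additivity,

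$$v(m)-\rho_m(V)=\delta-\max_j|\rho_m(Z^j)|.$$

This is negative outside $\mathcal U$ and equals $\delta$ at $m^\circ$. Hence $\gamma_n\ge\gamma=\delta$ for all $n$. $\square$

Nor can the exogenous process be avoided by composing more general static measures of risk on the original tree.

**Example 6.2.** Let $T=3$. We use two last-stage costs: the constant $3/4$ and a fair coin $\zeta\in\{0,1\}$. The benchmark $V$ selects one of them at the first stage with equal probabilities, and nothing happens at its second stage. For $Z$, the first stage leads to the sure cost $0$ with probability $1/2$. Otherwise, the second stage selects $3/4$ or $\zeta$ with equal probabilities.

Let $\varrho_1,\varrho_2,\varrho_3$ be any monotone law-invariant measures of risk that preserve constants, and put $z=\varrho_3(\zeta)\ge0$. At the first-stage nodes, their composition assigns to $V$ the values $3/4$ and $z$. To $Z$ it assigns $0$ and a value at most $\max\{3/4,z\}$. Every such composition, and every mixture of them, therefore weakly prefers $Z$.

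Now let $a_1=a_2=\infty$. Let $a_3$ be $0$ or $\infty$ with equal probabilities, its value being announced together with $a_2$. Then

$$\rho_m(Z)=\tfrac12\max\{\tfrac34,\tfrac12\}+\tfrac12\max\{\tfrac34,1\}=\tfrac78,\qquad\rho_m(V)=\max\{\tfrac34,\ \tfrac12\cdot\tfrac12+\tfrac12\cdot1\}=\tfrac34.$$

Thus $\gamma_n\ge1/8$ for every $n$. None of the time-consistent measures classified in [7] detects this violation from the comparison of $Z$ with $V$.

To summarize, for many independent units with finitely many scenarios, a nested order constraint is dual to a time-consistent model with random risk aversion, and the class of these multipliers is minimal among closed classes. The duality is asymptotic: for fixed $n$ it gives a lower bound, and Example 4.4 shows that a gap may remain. We have not settled whether the logarithm in Theorem 4.2(ii) is needed, or whether the duality extends to continuously distributed data.
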